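# Exact Inference for Stochastic Epidemic Models via Block Sampling with a Population-Free Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact Bayesian inference for the stochastic SIR model from incidence counts usually proceeds by imputing the missing event times. Morsomme and Xu proved that a block sampler for this task is uniformly ergodic. We show that its worst-case mixing time nevertheless grows faster than exponentially with the size of a major outbreak. We then construct a block update for the same posterior that is uniformly ergodic at a rate independent of the population size. This rate holds with high probability for data from the model, when the number of observation intervals is fixed and the initial and observed counts are proportional to the population. It applies from every starting state, with unknown parameters and non-Markovian infectious periods. After a preliminary tabulation, the update yields independent, exact posterior draws in nearly linear expected time.

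## 1 Introduction

Surveillance systems typically report how many people were infected each week, but not when each infection began or ended. The likelihood of a stochastic epidemic model is then an integral over about twice as many variables as there are cases. Data-augmented Markov chain Monte Carlo (DA-MCMC) avoids this integral by sampling the missing times. Its usefulness in a large outbreak depends on how the convergence rate changes as these variables multiply.

Morsomme and Xu (2022) propose the missing times jointly from a surrogate called the piecewise decoupled SIR process (PD-SIR). Their main result, Theorem 2, states that the whole state space is small for the resulting kernel, under Weibull infectious periods and gamma priors. The chain is therefore within $(1-\epsilon)^m$ of the posterior after $m$ iterations, for some $\epsilon>0$. Their theorem does not prevent $\epsilon$ from vanishing as the population size $n$ grows.

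This article proves the same minorization with an $\epsilon$ that does not vanish, for a chain obtained by adding one new block update. A new update is necessary: in a major outbreak, the PD-SIR kernel admits no constant better than $e^{-cn\log n}$. In the model of Morsomme and Xu, with a fixed fraction of initial infectives, the worst-case mixing time thus falls from $e^{\Omega(n\log n)}$ to $O_P(1)$ for almost every true parameter. A non-asymptotic version covers general priors and infectious period distributions.

Section 2 describes the model and earlier work. Section 3 presents the sampler and the theorems, Section 4 considers computational cost, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Background and Prior Work

### 2.1 The Stochastic SIR Model

Of $n$ individuals, $I_0\ge1$ are infected at time $0$ and $S_0=n-I_0\ge1$ are susceptible. Write $\iota=I_0/n$. Each susceptible is infected at rate $\beta I(t)$, where $I(t)$ is the number of infectives. Infectious periods are i.i.d. on $(0,\infty)$, with a survival function $\bar F$ indexed by a parameter $\lambda$ of any dimension. The parameter $\theta=(\beta,\lambda)$ has a proper prior $\Pi$, and $\Pi(g)$ denotes $\int g\,d\Pi$.

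We call the setting of Morsomme and Xu the *Weibull–gamma model*. There $\bar F(s)=e^{-\lambda s^a}$ with $a>0$ known, and $\beta\sim\mathsf{Ga}(a_\beta,b_\beta)$ and $\lambda\sim\mathsf{Ga}(a_\lambda,b_\lambda)$ independently, with fixed shapes and rates.

We use the construction of Sellke (1983); see also Andersson and Britton (2000, Chapter 2). Individual $j$ receives independent uniform variables $U_j,W_j\in(0,1)$. Its infectious period is $d_j=\inf\{s:\bar F(s)\le W_j\}$, so that $d_j>s$ exactly when $W_j<\bar F(s)$. With $\tau_j$ its infection time, put
$$
\Lambda(t)=\beta\int_0^tI(s)\,ds=\beta\sum_j\min\{(t-\tau_j)^+,d_j\},\qquad u(t)=1-e^{-\Lambda(t)}. \tag{1}
$$
Infecting each susceptible when $u$ first reaches its *threshold* $U_j$ produces the SIR process.

The deterministic counterpart of $\Lambda$ is the continuous solution of $\bar\Lambda=\mathcal K\bar\Lambda$, where
$$
(\mathcal K\Lambda)(t)=\beta\int_0^t\left\{I_0+S_0\left(1-e^{-\Lambda(t-s)}\right)\right\}\bar F(s)\,ds. \tag{2}
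$$
Picard iteration from $0$ gives a nonnegative, nondecreasing solution, which is unique by Gronwall's inequality. Write $\bar u_\theta=1-e^{-\bar\Lambda}$.

### 2.2 Inference with Incidence Data

Given $0=t_0<\dots<t_K=T$, we observe $Y=(Y_1,\dots,Y_K)$, where $Y_k$ counts the infections in $(t_{k-1},t_k]$. Set
$$
N_k=Y_1+\dots+Y_k,\qquad n_I=N_K,\qquad Y_0=I_0,\qquad Y_{K+1}=S_0-n_I.
$$
Let $L(\theta;Y)$ be the probability of $Y$ under $\theta$, and let $L(Y)=\int L(\theta;Y)\,\Pi(d\theta)$. Throughout, $\|\cdot\|$ is the maximum norm of a vector.

By exchangeability, we may fix the set $G_0$ of initial infectives and the set $G_k$ of individuals infected in interval $k$. The sets $G_1,\dots,G_K$ can be chosen in $M=S_0!/\prod_{k=1}^{K+1}Y_k!$ ways. A state $x=(\theta,U,W)$ lists $\theta$ and the variables of $G_0\cup\dots\cup G_K$; the thresholds of $G_0$ are idle.

Run the epidemic with only these individuals, and write $u_k=u(t_k)$. The state space is
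$$
\chi=\{x:\ u_{k-1}<U_j\le u_k\text{ for all }j\in G_k,\ 1\le k\le K\}.
$$
Each remaining individual escapes infection with probability $1-u_K$. With respect to $\Pi\otimes\text{Lebesgue}$, the posterior density is therefore
$$
\pi(x)=M(1-u_K)^{Y_{K+1}}/L(Y),\qquad x\in\chi. \tag{3}
$$
The state determines the usual latent data $z$, namely all event times up to $T$.

### 2.3 Prior Work

The samplers of Gibson and Renshaw (1998), O'Neill and Roberts (1999) and Fintzi et al. (2017) change few event times per iteration. Lee and Neal (2018) study how many to change. McKinley et al. (2014) and Black (2019) construct importance samplers that reproduce observed counts exactly. The closest work is Morsomme and Xu (2022), later published as Morsomme and Xu (2025); our descriptions refer to the 2022 version.

More recently, Kendall and Connor (2026) obtain perfect samples for a Markovian epidemic with known parameters and observed removal times. Roy et al. (2026) replace $u$ by its deterministic limit, which gives a fast multinomial likelihood but changes the posterior. Ascolani and Zanella (2024) prove dimension-free mixing for hierarchical models with conditionally independent latent variables, a structure that epidemics lack. We know of no earlier population-free convergence bound for (3).

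Several of our ingredients are borrowed. Neal (2012) and Neal and Huang (2015) couple simulations so that they can be matched to data, and our rescaling of thresholds is in that spirit. A related rescaling, with deterministic $u$, appears in Roy et al. (2026). Defensive mixtures are due to Hesterberg (1995). The link between bounded weights and uniform ergodicity is classical (Mengersen and Tweedie, 1996). Lemma 2 uses standard dyadic chaining, and Lemma 3 uses the comparison method for concave operators (Krasnosel'skii, 1964).

## 3 Exact Inference via Threshold Augmentation

### 3.1 Block Sampler for the Parameters and Latent Data

Fix a tuning constant $p\ge K+1$ and let $\gamma=1/(8p)$. The proposal has three components.

**Rescaling the thresholds.** Suppose that $Y_k\ge1$. Fix $\theta$, the infectious periods of $G_0,\dots,G_k$, and thresholds for $G_1,\dots,G_{k-1}$ that satisfy the constraints in $\chi$. For $\zeta\in(0,\infty)^{Y_k}$, give $G_k$ the thresholds $u_{k-1}+\zeta_j$, run the epidemic on $G_0\cup\dots\cup G_k$, and set
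$$
\Phi(\zeta)=u(t_k)-u_{k-1}.
$$
A threshold of $1$ or more is never reached. Call $\zeta$ *feasible* if $\|\zeta\|\le\Phi(\zeta)$, that is, if all of $G_k$ is infected by $t_k$.

Put $\eta=1/(KS_0)$. Let $\ell(\zeta)$ be the least $r\in\{\eta,2\eta,\dots,1\}$ for which $r\zeta/\|\zeta\|$ is infeasible. It exists because $\Phi<1$, and it depends on $\zeta$ only through its direction.

**Lemma 1.** *If $\zeta$ is feasible, then so is $c\zeta$ for $0<c\le1$, and*
$$
\|\zeta\|<\ell(\zeta)\le\Phi(\zeta)+\eta .
$$

In particular, $\ell$ can be found exactly by bisection on the grid.

**Defending against atypical latent data.** Uniform ergodicity requires the chain to leave even very unusual states. We therefore propose such states more often than the model would.

Let $J=\lfloor\log_2n\rfloor$. For $0\le i,j\le J$, partition $(0,1]\times[0,1)$ into dyadic rectangles with sides $2^{-i}$ and $2^{-j}$, half-open in the same way. Let $\mathcal R$ be the collection of all these rectangles. For $R\in\mathcal R$ of area $|R|$, put $\alpha_R=n^{-1/2}|R|^{-1/4}\le1$.

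Given $1\le y\le n$ points $\xi=(V_l,W_l)_{l\le y}$ in $(0,1)^2$, let $\#R$ be the number lying in $R$, and define
$$
h_y(\xi)=\frac13+\frac1{6y}\sum_{l=1}^yW_l^{-1/2}
+\frac16\sum_{R\in\mathcal R}\sum_{\sigma=\pm1}\frac{|R|^2}{\sum_{R'}|R'|^2}\,
\frac{\exp(\sigma\alpha_R\,\#R)}{\{1+|R|(e^{\sigma\alpha_R}-1)\}^y}. \tag{4}
$$
Set $h_0=1$. The density (4) is an equal mixture of three schemes:

- Draw all points uniformly.
- Draw all points uniformly, then square one randomly chosen $W_l$.
- Choose $R$ with probability proportional to $|R|^2$ and a random sign $\sigma$. Draw the points independently with density proportional to $\exp(\sigma\alpha_R\mathbf 1_R)$.

**Proposing the parameters.** Let $A=A(\theta)\ge1$ be a measurable function satisfying
$$
\int_0^t\bar F(s)^\gamma ds\le A\int_0^t\bar F(s)\,ds,\qquad 0\le t\le T. \tag{5}
$$
A finite $A$ always exists, because the ratio of the integrals is continuous and tends to $1$ as $t\downarrow0$. For Weibull periods, a change of variables shows that we may take $A=\gamma^{-1/a}$, and we do so. A constant $A$ also works for any scale family with all moments finite, since then $\int_0^\infty\bar F^\gamma<\infty$. Define
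$$
\psi_Y(\theta)=\left(1+\frac{\iota}{A\sqrt n}\max_{1\le k\le K}\left|N_k-S_0\bar u_\theta(t_k)\right|\right)^{-p}. \tag{6}
$$

**Algorithm 1** (one update from $x\in\chi$).

1. Draw new parameters from $\psi_Y(\theta)\Pi(d\theta)/\Pi(\psi_Y)$.
2. Independently for $k=0,\dots,K$, draw $\xi_k=(V_j,W_j)_{j\in G_k}$ from $h_{Y_k}$. Set $U_j=V_j$ for $j\in G_0$.
3. For $k=1,\dots,K$ in turn, set $\ell_k=\ell((V_j)_{j\in G_k})$, or $\ell_k=0$ if $Y_k=0$. Set $U_j=u_{k-1}+\ell_kV_j$ for $j\in G_k$ and compute $u_k$. If one of these thresholds exceeds $u_k$, stop and retain $x$.
4. Accept the resulting state $x^\star$ with probability $\min\{1,\omega(x^\star)/\omega(x)\}$, where, with $0^0=1$,
$$
\omega(x)=\frac{M(1-u_K)^{Y_{K+1}}\prod_{k=1}^K\ell_k^{Y_k}}{\psi_Y(\theta)\prod_{k=0}^Kh_{Y_k}(\xi_k)}. \tag{7}
$$

Appendix A shows that every $x\in\chi$ determines its $\ell_k$ and $\xi_k$, and that Algorithm 1 is a Metropolis–Hastings update for $\pi$. We denote its kernel by $P$.

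### 3.2 Importance of the Choice of Surrogate

The kernel $P_{\rm PD}$ of Morsomme and Xu first draws $\theta$ from its full conditional given $z$. It then selects $B=\lceil\rho n_I\rceil$ of the $n_I$ infected individuals at random, where $\rho\in(0,1]$. We allow initial infectives to be added to this block.

Infection times in the block are proposed from exponential distributions with rates $\beta I(t_{k-1})$, truncated to the observed intervals. Infectious periods are proposed from the model, and a Metropolis–Hastings decision follows. Their proof of uniform ergodicity treats the full update, $\rho=1$.

The *mixing time* of a kernel is the least $m$ for which its $m$-step distribution is within $1/4$ of $\pi$ in total variation from every starting state.

**Theorem 1.** *In the Weibull–gamma model there is a constant $C$, depending only on the observation times and hyperparameters, such that for all data with $n_I\ge4$ and all $m\ge1$,*
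$$
\sup_{\theta,z}\|P_{\rm PD}^m((\theta,z),\cdot)-\pi\|_{TV}\ge1-m\,C^n\,n_I^{-B/2}.
$$
*The supremum equals $1$ when $m<n_I/B$.*

Suppose that $n_I$ is proportional to $n$. For fixed $\rho$, the mixing time is at least $\exp\{\tfrac\rho2n_I\log n_I-O(n)\}$. The two bounds together show that it diverges however $\rho$ is tuned with $n$. These statements concern worst-case starts, as uniform ergodicity does. They are compatible with good performance from well-chosen starts.

The new surrogate has weights that are bounded on the correct scale. Let
$$
\hat L(Y)=M\prod_{k=1}^{K+1}(Y_k/S_0)^{Y_k}\le1
$$
be the maximized multinomial likelihood of the counts.

**Proposition 1.** *There is a constant $C_0$, depending only on $K$ and $p$, such that $\omega(x)\le C_0\hat L(Y)$ for all $Y$ and all $x\in\chi$.*

### 3.3 Uniform Ergodicity at a Population-Free Rate

Put
$$
Q(Y)=\prod_{k=1}^{K+1}\left(\frac n{Y_k+1}\right)^{1/2}.
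$$
This quantity stays bounded when the observed proportions $Y_k/n$ stay away from zero.

**Theorem 2.** *Let the population, observation times, infectious period distributions and proper prior be arbitrary.*

*(a) For every $Y$ with $L(Y)>0$, the whole space $\chi$ is small:*
$$
P(x,\cdot)\ge\epsilon(Y)\,\pi(\cdot)\quad\text{for all }x\in\chi,
\qquad\text{where}\quad
\epsilon(Y)=\frac{L(Y)}{C_0\,\hat L(Y)\,\Pi(\psi_Y)}.
$$
*Consequently, $\sup_{x}\|P^m(x,\cdot)-\pi\|_{TV}\le\{1-\epsilon(Y)\}^m$.*

*(b) If $\theta\sim\Pi$ and $Y$ is generated under $\theta$, then*
$$
E\left[\frac1{\epsilon(Y)\,Q(Y)}\right]\le C\,\iota^{-K}\,\Pi(A^K),
$$
*where $C$ depends only on $K$ and $p$.*

By Markov's inequality, with probability at least $1-\delta$ the mixing time is at most
$$
3C\,\delta^{-1}\iota^{-K}\,\Pi(A^K)\,Q(Y).
$$
For Weibull periods of a given shape, this bound is the same for all priors and observation times. It involves the population only through proportions.

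The next theorem fixes the true parameter. It covers the priors of Morsomme and Xu, whose hyperparameters do not scale with $n$, and it assumes no identifiability condition.

**Theorem 3.** *Consider the Weibull–gamma model with fixed observation times, $K\ge2$ and $p>2K+2a_\beta$. Let $I_0=\lceil\iota_0n\rceil$ with $\iota_0\in(0,1)$, and generate $Y$ under $(\beta,\lambda)=(\kappa_0/n,\lambda_0)$. As $n\to\infty$:*

*(a) for Lebesgue-almost every $(\kappa_0,\lambda_0)\in(0,\infty)^2$, both $1/\epsilon(Y)$ and the mixing time of $P$ are $O_P(1)$;*

*(b) for every $(\kappa_0,\lambda_0)\in(0,\infty)^2$, they are $O_P(n)$;*

*(c) uniformly over all possible data, they are at most $e^{O(n)}$.*

These conclusions also hold on the original state space of pairs $(\theta,z)$. Given such a pair, draw $x$ from its conditional distribution under $\pi$, apply $P$, and read off the new pair. For Weibull periods the conditional draw is explicit. Set $U_j=u(\tau_j)$ outside $G_0$, and draw the idle thresholds uniformly. Set $W_j=\bar F(d_j)$ if $j$ is removed by $T$, and otherwise draw $W_j$ uniformly on $(0,\bar F(T-\tau_j))$.

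The inequality $P\ge\epsilon\pi$ survives this operation. It also survives composition with any $\pi$-invariant kernel. Adding Algorithm 1 to each iteration of the PD-SIR sampler therefore gives that sampler the rates above.

## 4 Performance in Large Populations

We count arithmetic operations, elementary functions and univariate draws at unit cost, with $K$ and $p$ fixed.

One run of the Sellke construction costs $O(n\log n)$, and bisection requires $O(\log n)$ runs. At most $n(J+1)^2$ rectangles in (4) contain a point, and empty rectangles of the same shape contribute equal terms. The latent part of an update therefore costs $O(n\log^3n)$.

Step 1 involves no latent variables, and it can be simplified without losing exactness. Replace $\psi_Y$, in both Step 1 and (7), by any integrable $\tilde\psi\ge\psi_Y$. Proposition 1 still holds, and $\epsilon$ is multiplied by $\Pi(\psi_Y)/\Pi(\tilde\psi)$.

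For the Weibull–gamma model, Appendix E gives a step function with $\Pi(\tilde\psi)\le C\,\Pi(\psi_Y)$. It requires $O(n\log^2n)$ approximate solutions of the deterministic equation, computed once and without reference to $Y$. Step 1 then consists of choosing a cell and drawing two truncated gamma variables.

Finally, one may accept each completed proposal with probability $\omega(x^\star)/\{C_0\hat L(Y)\}$. This is a rejection sampler for $\pi$ with success probability $\epsilon(Y)$. After the tabulation, and under Theorem 3(a), an exact independent draw of the parameters and the whole epidemic has expected cost $O_P(n\log^3n)$. This is optimal up to logarithms, since the output has length of order $n$.

## 5 Discussion and Conclusion

A rate that does not deteriorate with $n$ needs two properties of the proposal. It must follow the infection pressure within each interval, which the rescaled thresholds do exactly. It must also cover unusual configurations, which is the purpose of the mixture (4). Concavity of the epidemic dynamics makes the resulting bound uniform over the whole parameter space.

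The results have limits. The constants have not been optimized and grow rapidly with $K$, and we make no claim about running times on particular data sets. The population-free rate requires a positive initial fraction of infectives and data generated by the model. With only a few initial cases, Theorem 2(a) still gives the polynomial bound $E\{1/\epsilon(Y)\}\le C_0n^K$ under the prior predictive distribution, because $\hat L\le1$ and $\psi_Y\le1$. We leave open whether a constant rate is possible in that regime, and whether the dependence on $K$ can be made polynomial.

# Appendix

## A Proof of Lemma 1 and Validity of the Sampler

*Proof of Lemma 1.* Consider two epidemics with the same $\beta$ and infectious periods, and with thresholds $U_j\le U_j'$. We show that $\tau_j\le\tau_j'$ by induction in increasing order of the finite $\tau_j'$. The claim holds for the initial infectives. If it holds for all $i$ with $\tau_i'<\tau_j'$, then (1) gives $\Lambda(\tau_j')\ge\Lambda'(\tau_j')$. Hence $u(\tau_j')\ge U_j'\ge U_j$, as required. It follows that $\Lambda\ge\Lambda'$, so $\Phi$ is nonincreasing in each coordinate.

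If $\zeta$ is feasible and $0<c\le1$, then $\Phi(c\zeta)\ge\Phi(\zeta)\ge\|\zeta\|\ge\|c\zeta\|$. This proves the first assertion. Since $\ell(\zeta)\zeta/\|\zeta\|$ is infeasible, it also gives $\|\zeta\|<\ell(\zeta)$.

The last inequality is trivial if $\ell(\zeta)=\eta$. Otherwise $\zeta'=\{\ell(\zeta)-\eta\}\zeta/\|\zeta\|$ is feasible. If $\|\zeta\|\ge\|\zeta'\|$, then $\Phi(\zeta)\ge\|\zeta\|\ge\|\zeta'\|$. If not, then $\Phi(\zeta)\ge\Phi(\zeta')\ge\|\zeta'\|$. ∎

We now compute the proposal density. Groups after $G_k$ have thresholds above $u_k$, so they do not affect the epidemic up to $t_k$. A state therefore lies in $\chi$ exactly when the offsets $\zeta=(U_j-u_{k-1})_{j\in G_k}$ of each nonempty group are positive and feasible.

The function $\ell$ is constant on each of finitely many disjoint cones, and $V\mapsto\ell(V)V$ maps each cone into itself. This map is thus injective and multiplies volume by $\ell^{Y_k}$. By Lemma 1, each feasible $\zeta$ is the image of $V=\zeta/\ell(\zeta)\in(0,1)^{Y_k}$.

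Fix $(\theta,W)$ and apply this change of variables for $k=1,\dots,K$ in turn. The completed proposals have the sub-probability density
$$
q(x)=\frac{\psi_Y(\theta)}{\Pi(\psi_Y)}\prod_{k=0}^Kh_{Y_k}(\xi_k)\prod_{k=1}^K\ell_k^{-Y_k}>0,\qquad x\in\chi. \tag{8}
$$
By (3) and (7),
$$
\pi(x)/q(x)=\omega(x)\,\Pi(\psi_Y)/L(Y). \tag{9}
$$
Algorithm 1 is therefore an independence sampler with invariant distribution $\pi$.

## B Proof of Theorem 1

The complete-data likelihood is
$$
L(\theta;z)=\prod_{j\in G_1\cup\dots\cup G_K}\beta I(\tau_j-)\ \exp\Big\{-\beta\int_0^TS(t)I(t)\,dt\Big\}\prod_jf_j(z).
$$
Here $S(t)$ counts the susceptibles. The factor $f_j$ is the density of the infectious period of $j$, or its survival probability if that period extends past $T$.

Let $\Delta=\min_k(t_k-t_{k-1})$ and $w=\Delta/(4n)$, and let $s_k$ be the midpoint of interval $k$. Choose $z$ as follows:

- One initial infective remains infectious until $T$, and the others are removed before time $w$.
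- The members of $G_k$, $k\ge1$, are infected at distinct times in $(s_k,s_k+w)$ and removed in $(s_k+w,s_k+2w)$.

Such configurations have positive posterior probability. They satisfy
$$
\prod_jI(\tau_j-)=\prod_{k=1}^KY_k!,\qquad c_z:=\int_0^TSI\,dt\le2nT.
$$

On the right half of an interval of length $l$, a truncated exponential density with any rate $\mu$ is at most $\mu/\{2\sinh(\mu l/2)\}\le1/l$. For a block $\mathcal B$, the density of proposing $z$ in the reverse move is therefore at most $\Delta^{-B}\prod_{j\in\mathcal B}f_j(z)$.

Next, let $z'$ agree with $z$ outside $\mathcal B$, and use primes for its paths. We have $I'\le n$ and $\beta\int S'I'\ge\sum_{j\in\mathcal B\setminus G_0}\Lambda'(\tau_j')$. Hence
$$
L(\theta;z')\le(\beta n)^{n_I-B}\prod_{j\notin\mathcal B}f_j(z)
\left[\prod_{j\in\mathcal B\setminus G_0}\beta I'(\tau_j'-)e^{-\Lambda'(\tau_j')}\prod_{j\in\mathcal B}f_j(z')\right].
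$$
The bracket is the density of the block's trajectories in an epidemic where the infectious intervals of all other individuals are prescribed. Its integral is at most one.

Bound the acceptance probability by the Hastings ratio and integrate over the proposal. Given $\theta$ and $\mathcal B$, the probability of leaving $z$ is at most
$$
\frac{\Delta^{-B}(\beta n)^{n_I-B}}{\beta^{n_I}e^{-\beta c_z}\prod_{k=1}^KY_k!}
\le(eK)^n(\Delta n\beta)^{-B}e^{\beta c_z}. \tag{10}
$$
Here we used $\prod_{k=1}^KY_k!\ge n_I!/K^{n_I}$ and $n^{n_I}/n_I!\le e^n$. A probability bounded by (10) is also bounded by its square root.

Given $z$, $\beta\sim\mathsf{Ga}(\alpha,b)$ with $\alpha=a_\beta+n_I$ and $b=b_\beta+c_z\le(b_\beta+2T)n$. Therefore
$$
E\left(\beta^{-B/2}e^{\beta c_z/2}\right)
=\frac{b^\alpha\,\Gamma(\alpha-B/2)}{(b-c_z/2)^{\alpha-B/2}\,\Gamma(\alpha)}
\le2^\alpha\left(\frac{4b}{n_I}\right)^{B/2}.
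$$
The last step uses log-convexity of $\Gamma$, which gives
$$
\Gamma(\alpha)/\Gamma(\alpha-B/2)\ge(\alpha-B/2-1)^{B/2}\ge(n_I/4)^{B/2}.
$$
Thus each iteration leaves $z$ with probability at most $C^nn_I^{-B/2}$. The posterior gives zero mass to any single $z$, so a union bound proves the first claim.

If $mB<n_I$, some infection time in $(0,T]$ still has its initial value after $m$ iterations. This event has posterior probability zero, which proves the second claim. ∎

## C Proofs of Proposition 1 and Theorem 2

In this appendix, $c$ denotes absolute constants and $C$ denotes constants depending only on $K$ and $p$. We need two lemmas. The first shows that $h_y$ is large whenever the points are far from uniform. For $\xi=(V_l,W_l)_{l\le y}$, define
$$
Z(v,w)=\#\{l:V_l\le v,\ W_l<w\}-yvw,\qquad
D(\xi)=\sup_{0\le v\le1,\ 0<w\le1}\frac{|Z(v,w)|}{\sqrt n\,w^\gamma}.
$$

**Lemma 2.** *For $0\le y\le n$ and every $\xi$, $\{1+D(\xi)\}^p\le C\,h_y(\xi)$.*

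*Proof.* The case $y=0$ is trivial. Otherwise put $H=3h_y(\xi)\ge1$.

For $|t|\le1$ we have $\{1+|R|(e^t-1)\}^y\le\exp\{y|R|(t+t^2)\}$. Also $y|R|\alpha_R^2\le1$ and $\sum_R|R|^2\le4$. Keeping one term of (4), with the appropriate sign, gives
$$
H\ge\tfrac18|R|^2\exp\left(\alpha_R\big|\#R-y|R|\big|-1\right).
$$
Consequently,
$$
\big|\#R-y|R|\big|\le\sqrt n\,|R|^{1/4}\log(8eH/|R|^2)\le c\sqrt n\,|R|^{1/8}(1+\log H).
$$

Suppose that $v$ and $w$ are multiples of $2^{-J}$. Their binary expansions partition $(0,v]\times[0,w)$ into rectangles of $\mathcal R$. There is at most one of each shape $2^{-i}\times2^{-j}$, and all have $2^{-j}\le w$. Summing two geometric series gives
$$
|Z(v,w)|\le c\sqrt n\,w^{1/8}(1+\log H). \tag{11}
$$

For arbitrary $v$ and $w\ge1/n$, round both coordinates down, and then both up, to this grid. The two resulting counts bracket the count at $(v,w)$. Rounding changes $yvw$ by at most $4$, and the rounded $w$ is at most $3w$. Since $\sqrt n\,w^{1/8}\ge1$, inequality (11) holds for all $w\ge1/n$ with a larger $c$.

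Now let $w<1/n$. If no $W_l$ is below $w$, then $|Z(v,w)|\le nw\le\sqrt n\,w^{1/2}$. Otherwise the second term of (4) gives $H\ge1/(2n\sqrt w)$. As $\gamma\le1/16$, this implies $n^{-1/8}\le n^{-2\gamma}\le(2H)^{2\gamma}w^\gamma$. By (11),
$$
|Z(v,w)|\le1+|Z(1,1/n)|\le c\sqrt n\,w^\gamma H^{2\gamma}(1+\log H).
$$
Combining the cases, $1+D\le cH^{1/(4p)}(1+\log H)\le CH^{1/p}$. ∎

The second lemma shows that the deterministic equation is stable, with no constant depending on $\beta$, $T$ or $\bar F$.

**Lemma 3.** *Let $g(t)=\beta I_0\int_0^t\bar F$. If a continuous $\Lambda\ge0$ satisfies $|\Lambda-\mathcal K\Lambda|\le\delta g$ on $[0,T]$, then $|1-e^{-\Lambda}-\bar u_\theta|\le\delta$ on $[0,T]$.*

*Proof.* We may assume $\delta\le1$. Write $\mathcal K\Lambda=g+\mathcal N\Lambda$ and $\phi(x)=1-e^{-x}$. By concavity, $\phi(rx)\le r\phi(x)$ for $r\ge1$ and $x\ge0$, and the reverse holds for $0\le r\le1$.

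Take $r=1+\delta$. Then $\Lambda\le rg+\mathcal N\Lambda$ and $r\bar\Lambda\ge rg+\mathcal N(r\bar\Lambda)$. Since $\phi$ is increasing and $1$-Lipschitz on $[0,\infty)$,
$$
\Lambda(t)-r\bar\Lambda(t)\le\beta S_0\int_0^t\{\Lambda(s)-r\bar\Lambda(s)\}^+ds.
$$
Gronwall's inequality gives $\Lambda\le(1+\delta)\bar\Lambda$. With $r=1-\delta$, both starting inequalities reverse, and the same argument gives $\Lambda\ge(1-\delta)\bar\Lambda$. Concavity now yields $(1-\delta)\bar u_\theta\le\phi(\Lambda)\le(1+\delta)\bar u_\theta$. ∎

*Proof of Proposition 1.* Fix $x\in\chi$, and let $\omega_0$ be the numerator of (7). For $1\le k\le K$ put $g_k=S_0(u_k-u_{k-1}-\ell_k)$. Then $g_k\ge-1/K$, by Lemma 1 if $Y_k\ge1$ and trivially otherwise. Define
$$
E_1=\sum_{k=1}^K|Y_k-S_0\ell_k|,\qquad E_2=\sum_{k=1}^K|g_k|,\qquad \mathcal E=E_1+E_2,\qquad D=\sum_{k=0}^KD(\xi_k).
$$

*Step 1: the numerator is small when $\mathcal E$ is large.* Write $\ell_{K+1}=1-u_K$ and
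$$
\mathcal H^2=\sum_{k=1}^{K+1}\left(\sqrt{S_0\ell_k}-\sqrt{Y_k}\right)^2.
$$
Using $\log t\le2(\sqrt t-1)$,
$$
\log\frac{\omega_0}{\hat L(Y)}\le2\sum_{k=1}^{K+1}\left(\sqrt{S_0\ell_kY_k}-Y_k\right)=-\mathcal H^2-\sum_{k=1}^Kg_k.
$$
The negative parts of the $g_k$ total at most one. Hence $\sum g_k\ge E_2-2$ and $S_0\sum_{k\le K}\ell_k\le S_0+1\le n$. The Cauchy–Schwarz inequality then gives $E_1\le2\sqrt n\,\mathcal H$. Since $t^2/4\ge t-1$,
$$
\omega_0\le\hat L(Y)\exp\left(3-\mathcal E/\sqrt n\right). \tag{12}
$$

*Step 2: the path nearly solves the deterministic equation.* For $0\le u\le u_K$, put
$$
v_k(u)=\min\{(u-u_{k-1})^+/\ell_k,\,1\},
$$
or $v_k(u)=0$ if $Y_k=0$. We have $u=\sum_k\min\{(u-u_{k-1})^+,u_k-u_{k-1}\}$, and the $k$th term differs from $\ell_kv_k(u)$ by at most $|g_k|/S_0$. Therefore
$$
\Big|\sum_{k=1}^KY_kv_k(u)-S_0u\Big|\le\mathcal E. \tag{13}
$$

Rewrite (1) as
$$
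\Lambda(t)=\beta\int_0^t\#\{j:\tau_j\le t-s,\ W_j<\bar F(s)\}\,ds.
$$
For $j\in G_k$ with $k\ge1$, the condition $\tau_j\le t-s$ is equivalent to $V_j\le v_k(u(t-s))$. For $j\in G_0$ it always holds. By (13) and the definition of $D$, the integrand differs from $\{I_0+S_0u(t-s)\}\bar F(s)$ by at most
$$
\mathcal E\bar F(s)+\sqrt n\,D\,\bar F(s)^\gamma.
$$
By (5), Lemma 3 applies with $\delta=(\mathcal E+A\sqrt n\,D)/I_0$.

*Step 3: conclusion.* The definition of $\mathcal E$ gives $|N_k-S_0u_k|\le\mathcal E$. Hence
$$
|N_k-S_0\bar u_\theta(t_k)|\le\mathcal E+S_0\delta\le\iota^{-1}\left(\mathcal E+A\sqrt n\,D\right).
$$
By (6) and Lemma 2,
$$
\frac1{\psi_Y(\theta)}\le\left(1+\frac{\mathcal E}{\sqrt n}\right)^p\prod_{k=0}^K\{1+D(\xi_k)\}^p
\le C\left(1+\frac{\mathcal E}{\sqrt n}\right)^p\prod_{k=0}^Kh_{Y_k}(\xi_k).
$$
Combine this with (12), and use the boundedness of $(1+t)^pe^{-t}$ on $[0,\infty)$. ∎

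*Proof of Theorem 2.* By (9) and Proposition 1, $q\ge\epsilon\pi$ everywhere on $\chi$. Accepted moves from $x$ to $x'$ therefore have density
$$
\pi(x')\min\left\{\frac{q(x')}{\pi(x')},\frac{q(x)}{\pi(x)}\right\}\ge\epsilon\,\pi(x').
$$
Thus $P=\epsilon\pi+(1-\epsilon)P'$ for a $\pi$-invariant kernel $P'$. It follows that $P^m-\pi=(1-\epsilon)^m(P'^m-\pi)$, which proves (a).

For (b), Stirling's bounds give $y!\,e^y/y^y\ge\sqrt{y+1}$ for $y\ge0$, and $y!\,e^y/y^y\le e\sqrt y$ for $y\ge1$. Hence
$$
\hat L(Y)\le e\,n^{-K/2}Q(Y). \tag{14}
$$

Let $\sigma\ge1$, $R\ge0$ and $b\in\mathbb R^K$. At most $(2\sigma r)^K$ points $N\in\mathbb Z^K$ satisfy $1+\|N-b\|/\sigma\le r$. Summing over dyadic ranges of $r$ gives
$$
\sum_{N\in\mathbb Z^K:\ \|N-b\|\ge R\sigma}\left(1+\frac{\|N-b\|}\sigma\right)^{-p}\le C\sigma^K(1+R)^{K-p}. \tag{15}
$$
The map $Y\mapsto N=(N_1,\dots,N_K)$ is injective. Apply (14), and then (15) with $R=0$ and $\sigma=A\sqrt n/\iota$:
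$$
E\left[\frac1{\epsilon(Y)Q(Y)}\right]
\le C_0\sum_Y\frac{\hat L(Y)\,\Pi(\psi_Y)}{Q(Y)}
\le Cn^{-K/2}\int\sum_Y\psi_Y(\theta)\,\Pi(d\theta)
\le C\iota^{-K}\Pi(A^K).\qquad∎
$$

## D Proof of Theorem 3

Constants may now depend on all the fixed quantities in the theorem, but not on $n$, which we take large. We parametrize by $(\kappa,\lambda)$ with $\kappa=n\beta$. The prior density is then
$$
C\,n^{-a_\beta}\kappa^{a_\beta-1}e^{-b_\beta\kappa/n}\,\lambda^{a_\lambda-1}e^{-b_\lambda\lambda}. \tag{16}
$$

Let $\Lambda^{\kappa,\lambda}$ solve
$$
\Lambda(t)=\kappa\int_0^t\left\{\iota_0+(1-\iota_0)\left(1-e^{-\Lambda(t-s)}\right)\right\}e^{-\lambda s^a}ds, \tag{17}
$$
and put $\Psi_k(\kappa,\lambda)=1-\exp\{-\Lambda^{\kappa,\lambda}(t_k)\}$. The solution is strictly increasing, so $0<\Psi_1<\dots<\Psi_K<1$. Since $|I_0-\iota_0n|\le1$, Lemma 3 applies to $\Lambda^{\kappa,\lambda}$ with $\delta=1/I_0$. Uniformly in $\theta$ and $Y$, we obtain
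$$
\psi_Y(\theta)\le C\left(1+\|N-S_0\Psi(\kappa,\lambda)\|/\sqrt n\right)^{-p}. \tag{18}
$$

Write $\Psi^0=\Psi(\kappa_0,\lambda_0)$ and
$$
\mathcal J_n=\int\left(1+\sqrt n\,\|\Psi-\Psi^0\|\right)^{-p}d\Pi.
$$

**Lemma 4.** *We have $\mathcal J_n=O(n^{-a_\beta})$ for every $(\kappa_0,\lambda_0)$, and $\mathcal J_n=O(n^{-1-a_\beta})$ for almost every $(\kappa_0,\lambda_0)$.*

*Proof.* For integers $j\ge2$, let $\Omega_j=\{\Psi_1\le1-1/j\}$. On $\Omega_j$, equation (17) gives
$$
\log j\ge\kappa\iota_0\int_0^{t_1}e^{-\lambda s^a}ds\ge\kappa\iota_0e^{-1}\min\{t_1,\lambda^{-1/a}\},
$$
so $\kappa\le C_j(1+\lambda^{1/a})$. The measure with density $\mathbf 1_{\Omega_j}\kappa^{a_\beta-1}\lambda^{a_\lambda-1}e^{-b_\lambda\lambda}$ is therefore finite. Let $\nu_j$ be its image in $\mathbb R^2$ under $(\Psi_1,\Psi_2)$.

Choose $j$ with $\Psi_1^0<1-1/j$, and put $y_0=(\Psi_1^0,\Psi_2^0)$. Outside $\Omega_j$, the distance $\|\Psi-\Psi^0\|$ is bounded away from zero. By (16),
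$$
\mathcal J_n\le Cn^{-a_\beta}\int\left(1+\sqrt n\,\|y-y_0\|\right)^{-p}\nu_j(dy)+Cn^{-p/2}. \tag{19}
$$
Since $p/2>1+a_\beta$, the first claim follows.

By the Hardy–Littlewood maximal inequality for finite measures, Lebesgue-almost every $y_0\in\mathbb R^2$ satisfies
$$
\sup_{r>0}\,r^{-2}\,\nu_j\{y:\|y-y_0\|\le r\}<\infty\quad\text{for all }j.
$$
At such a point, summing over dyadic shells shows that the integral in (19) is $O(1/n)$, because $p>2$. It remains to show that preimages of null sets under $(\Psi_1,\Psi_2)$ are null.

The difference of the two sides of (17) is an analytic map from $C[0,T]\times\mathbb R^2$ to $C[0,T]$. Its derivative in $\Lambda$ is the identity minus a Volterra operator with bounded kernel, and so is invertible. By the analytic implicit function theorem and uniqueness, $\Lambda^{\kappa,\lambda}$ is analytic in $(\kappa,\lambda)$, including at $\kappa=0$.

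Put $\mu_i(\lambda)=\int_0^{t_i}e^{-\lambda s^a}ds$. The expansion at $\kappa=0$ begins with $\Lambda^{\kappa,\lambda}(t_i)=\kappa\iota_0\mu_i(\lambda)+O(\kappa^2)$. The Jacobian determinant of $(\Lambda^{\kappa,\lambda}(t_1),\Lambda^{\kappa,\lambda}(t_2))$ is thus
$$
\kappa\iota_0^2\,(\mu_1\mu_2'-\mu_2\mu_1')+O(\kappa^2).
$$
The ratio $\mu_2/\mu_1$ is not constant: it tends to $t_2/t_1$ as $\lambda\to0$, and to $1$ as $\lambda\to\infty$. The determinant is therefore a nonzero analytic function on $(0,\infty)^2$, and its zero set is null. Away from that set, $(\Psi_1,\Psi_2)$ is a local diffeomorphism, which gives the required property. ∎

*Proof of (a) and (b).* Let $\Pr_0$ denote the distribution of $Y$ under the true parameter. For $R\ge1$ put
$$
\mathcal Y_R=\{Y:\|N-S_0\Psi^0\|\le R\sqrt n\}.
$$

*Step 1: the data lie in $\mathcal Y_R$.* Proposition 1 states that, on $\chi$,
$$
M(1-u_K)^{Y_{K+1}}\le C_0\hat L(Y)\,\psi_Y(\theta)\prod_kh_{Y_k}(\xi_k)\prod_k\ell_k^{-Y_k}.
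$$
For fixed $\theta$, the last two products form a sub-probability density in $(U,W)$, by Appendix A. Integrating gives
$$
L(\theta;Y)\le C_0\hat L(Y)\,\psi_Y(\theta)\quad\text{for every }\theta.
$$

The coordinates of $\Psi^0$ are strictly increasing in $(0,1)$. By (14), there is thus an $r_0>0$ such that $\hat L(Y)\le Cn^{-K/2}$ whenever $\|N-S_0\Psi^0\|\le r_0n$. Sum over these $Y$ using (15) and (18). For the remaining $Y$, of which there are at most $n^K$, use (18) and $\hat L\le1$. The result is
$$
\Pr\nolimits_0(Y\notin\mathcal Y_R)\le CR^{K-p}+Cn^{K-p/2}. \tag{20}
$$

For $Y\in\mathcal Y_R$, the triangle inequality and (18) give $\Pi(\psi_Y)\le C_R\mathcal J_n$. Since $\mathcal Y_R$ has at most $C_Rn^{K/2}$ elements,
$$
\sum_{Y\in\mathcal Y_R}\hat L(Y)\,\Pi(\psi_Y)\le C_R\,\mathcal J_n. \tag{21}
$$

*Step 2: averaging over nearby parameters.* For $0<\delta<1$, let $\Theta_n$ be the square of half-width $\delta/\sqrt n$ centered at $(\kappa_0,\lambda_0)$. By (16), $\Pi(\Theta_n)\ge C^{-1}\delta^2n^{-1-a_\beta}$.

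Let $\Pr_*$ be the distribution of $Y$ when $\theta\sim\Pi(\cdot\mid\Theta_n)$. Then $\Pr_*(Y)\le L(Y)/\Pi(\Theta_n)$. By (21) and the definition of $\epsilon$,
$$
E_*\left[\epsilon(Y)^{-1}\mathbf 1\{Y\in\mathcal Y_R\}\right]\le C_R\,\delta^{-2}n^{1+a_\beta}\mathcal J_n. \tag{22}
$$

*Step 3: returning to the true parameter.* In the Sellke construction for the whole population, $Y$ is a parameter-free function of the independent variables
$$
d_j^{\,a}\sim\mathsf{Exp}(\lambda)\qquad\text{and}\qquad-\log(1-U_j)/\beta\sim\mathsf{Exp}(\beta).
$$
There are at most $2n$ of them. The Kullback–Leibler divergence between exponential distributions with rate ratio $r$ is $r-1-\log r$, which is at most $(r-1)^2$ for $r\ge1/2$. The total divergence is thus at most $C\delta^2$ throughout $\Theta_n$. Pinsker's inequality and convexity give $\|\Pr_0-\Pr_*\|_{TV}\le C\delta$.

Combining this with (20), (22) and Markov's inequality, we get for every $s>0$
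$$
\Pr\nolimits_0\{1/\epsilon(Y)>s\}\le CR^{K-p}+Cn^{K-p/2}+C\delta+\frac{C_R\,n^{1+a_\beta}\mathcal J_n}{\delta^2s}.
$$
The second term vanishes as $n\to\infty$, since $p>2K$. Choose $R$ large, then $\delta$ small, and then $s$ large. The second claim of Lemma 4 gives (a). The first claim, with $s$ replaced by $sn$, gives (b). In both cases the mixing time is at most $3/\epsilon(Y)$. ∎

*Proof of (c).* Integrate the complete-data likelihood over the paths on which all initial infectives remain infectious until $T$. On these paths $I_0\le I(t)\le n$. With $\Delta$ as in Appendix B,
$$
L(\theta;Y)\ge(\beta I_0\Delta)^{n_I}\exp\left(-\beta n^2T-\lambda nT^a\right).
$$
This is at least $e^{-Cn}$ for $(\kappa,\lambda)\in[1,2]^2$, a set of prior mass at least $C^{-1}n^{-a_\beta}$. Finally, $\epsilon(Y)\ge L(Y)/C_0$. ∎

## E Tabulation with Weibull-Distributed Infectious Periods

Suppose that the coordinates $\log\beta$ and $\log\lambda$ of $\theta$ and $\theta'$ differ by at most $r\le1/4$. The mean value theorem gives
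$$
|\beta'e^{-\lambda's^a}-\beta e^{-\lambda s^a}|\le Cr\beta e^{-\lambda s^a/2}.
$$
Also $\int_0^te^{-\lambda s^a/2}ds\le2^{1/a}\int_0^te^{-\lambda s^a}ds$. The deterministic solution for $\theta'$ therefore satisfies the hypothesis of Lemma 3 for $\theta$, with $\delta=Cr/\iota$.

By (6), $\psi_Y$ varies by at most a constant factor on each square of side $1/(4\sqrt n)$ in $(\log\beta,\log\lambda)$. An error of $n^{-1/2}$ in $\bar u_\theta$ also changes it by at most a constant factor.

We always have $\psi_Y\ge(1+\sqrt n)^{-p}$. Under the gamma priors, there is a box of side $O(\log n)$ in these coordinates whose complement has prior mass below $(1+\sqrt n)^{-p}$. Cover the box by $O(n\log^2n)$ such squares, and compute $\bar u_\theta(t_1),\dots,\bar u_\theta(t_K)$ to accuracy $n^{-1/2}$ at each center.

On each square, let $\tilde\psi$ be a sufficiently large constant multiple of the resulting approximation to $\psi_Y$. Outside the squares, let $\tilde\psi=1$. Then $\tilde\psi\ge\psi_Y$ and $\Pi(\tilde\psi)\le C\,\Pi(\psi_Y)$, uniformly in $n$ and $Y$, as required in Section 4.
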